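# Combining quantile regression with estimated weights: a short proof and a corrected limit

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kim and Jung estimate a regression quantile in a linear location-scale model by averaging weighted regression quantiles at several levels. Their main theorem asserts that (i) the plug-in weights are consistent and (ii) the resulting estimator has the same normal limit as the estimator with the true optimal weights. Assertion (ii) is false as stated: in an example meeting every assumption, the asserted variance is $16/5$ and the actual variance is $4$. We prove (i) at full strength from one inequality for the residual distribution function. We then prove the correct form of (ii), whose covariance has an additional rank-one term, by minimizing one convex function over the whole space and over a line. The asserted limit remains valid for every contrast orthogonal to the scale parameter.

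**Keywords:** Quantile regression, heteroscedasticity, estimated weights, convexity, residual quantiles

## 1 Introduction

Regression quantiles at different levels carry information about common parameters, so averaging them can reduce variance. The best weights depend on the error distribution and must be estimated. Estimating them has no first-order effect when all the averaged estimators have the same target. Under heteroscedasticity the targets differ, and the error in the weights can enter the limit.

Earlier work relevant to this problem follows two lines. The first averages regression quantiles (Portnoy and Koenker, 1989; Koenker and Zhao, 1994; Zhao and Xiao, 2014). In this line, Xu and Zhao (2022) constrain the weights to remove the effect of a preliminary estimator, and Kim and Jung (n.d.) adapt the constraints to a chosen quantile. They call their method combining quantile regression (CQR). The second line builds regression quantiles from the residuals of a preliminary fit (He, 1997; Jurečková and Picek, 2005). For homoscedastic errors, such two-step estimators agree to first order with ordinary regression quantiles at the mean covariate (Jurečková and Picek, 2014; Jurečková et al, 2017, Theorem 2).

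This note connects the two lines to settle Theorem 3 of Kim and Jung, for which we know of no argument other than their own. **That theorem cannot be proved in full as stated, because its second part is false.** We establish the following.

- **Consistency of the weights**: Part (i) holds at full strength. One inequality gives both the quantile limits and the density limits, replacing the Taylor expansion, kernel decomposition and counting of random index sets in the original proof.
- **The limit distribution**: Part (ii) holds after a rank-one correction to the covariance. The proof also derives the joint normality of weighted regression quantiles, which the original argument imports.
- **A counterexample**: In a location model the CQR estimator of the median is exactly the sample median, which contradicts the original part (ii).

No lemma of Kim and Jung and no asymptotic theorem on regression quantiles or kernel estimators is assumed. Section 2 gives the model and the general tools. Section 3 proves the theorem, Section 4 presents the counterexample, and Section 5 concludes.

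## 2 Overview of the model and tools

The observations satisfy

$$y_i=x_i^\top\beta+\sigma_i\epsilon_i,\qquad \sigma_i=x_i^\top\gamma>0,\qquad i=1,\dots,n,$$

where the $x_i\in\mathbb R^p$ are fixed (or conditioned on) and the $\epsilon_i$ are i.i.d. with distribution function $F$ and quantile function $\xi$. The coefficient at level $t$ is $\beta_t=\beta+\xi(t)\gamma$. Write $z_i=x_i/\sigma_i$.

Let $\hat\beta$ and $\hat\gamma$ be preliminary estimators, let $\hat\sigma_i=x_i^\top\hat\gamma$, and let $\rho_t(e)=e\{t-\mathbb I(e<0)\}$. The weighted regression quantile $\hat\beta_t$ is any minimizer of

$$M_t(\theta)=\sum_{i=1}^n\hat\sigma_i^{-1}\rho_t(y_i-x_i^\top\theta).$$

Fix a target level $\tau\in(0,1)$ and a grid $0<\tau_1<\dots<\tau_K<1$ with $K\ge2$. Call a level $t$ *regular* if $f_t=F'(\xi(t))$ exists and lies in $(0,\infty)$. We use the assumptions of Kim and Jung with their numbering.

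(A1) $F$ has a density that is positive on its supporting interval, and $\tau_1,\dots,\tau_K$ are regular.

(A2) For $j=0,1,2$, the matrix $n^{-1}\sum_i\sigma_i^{-j}x_ix_i^\top$ has a positive definite limit $Q_j$.

(A3) $\max_i\|z_i\|=O(n^{1/4})$.

(A4) $\sum_i\|z_i\|^3=O(n)$.

(A5) $\hat\gamma=\kappa\gamma+O_p(n^{-1/2})$ for some $\kappa>0$, and $\hat\beta=\beta+O_p(n^{-1/2})$.

(A6) The kernel $\mathcal K$ integrates to one and has bounded support and a bounded derivative. The bandwidth satisfies $b_n\to0$ and $nb_n^4\to\infty$.

Two conventions are made explicit here. The density at $\xi(\tau_k)$ means the derivative of $F$ there, since otherwise $F$ does not determine its value. The rate for $\hat\beta$ is the one Kim and Jung invoke in their proof. We do not need (A4), or (A2) for $j=0,1$.

For regular levels $s$ and $t$, define

$$\psi_{ti}=t-\mathbb I\{\epsilon_i\le\xi(t)\},\qquad U_t=\frac{Q_2^{-1}}{f_t\sqrt n}\sum_{i=1}^nz_i\psi_{ti},\qquad h(s,t)=\frac{\min(s,t)-st}{f_sf_t}.$$

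The summands of $U_t$ are independent, centered and uniformly $O(n^{-1/4})$. By Lindeberg's theorem, any finite collection of the $U_t$ converges jointly to a centered normal law, with covariances

$$\lim_{n\to\infty}\operatorname{Cov}(U_s,U_t)=h(s,t)\,Q_2^{-1}. \tag{1}$$

We use two other general facts. One is Kolmogorov's bound $\sup_c|F_n(c)-F(c)|=O_p(n^{-1/2})$, where $F_n$ is the empirical distribution function of the $\epsilon_i$. The other is the convexity lemma (Pollard, 1991; Hjort and Pollard, 1993, Lemma 1 and Basic Corollary).

**Lemma 1.** *Let $A_n$ be random convex functions on $\mathbb R^d$, let $J$ be a fixed positive definite matrix, and let $W_n=O_p(1)$. Suppose that, for each fixed $u$,*

$$A_n(u)=\tfrac12u^\top Ju-u^\top JW_n+o_p(1).$$

*Then the remainder is $o_p(1)$ uniformly on compact sets, and any measurable minimizer of $A_n$ equals $W_n+o_p(1)$.*

## 3 Combining quantile regression with estimated weights

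### 3.1 Definition

Put $H=(h(\tau_k,\tau_l))_{k,l}$, $v=(\xi(\tau_1),\dots,\xi(\tau_K))^\top$, $B=(\mathbf 1\;\;v)$ and $\delta=(1,\xi(\tau))^\top$. The matrix $H$ is a rescaled Brownian bridge covariance at distinct interior points, so it is positive definite, and $B$ has rank two. The optimal weights and their variance factor are

$$w^*=H^{-1}B(B^\top H^{-1}B)^{-1}\delta,\qquad V=w^{*\top}Hw^*. \tag{2}$$

Indeed, $B^\top w^*=\delta$ and $Hw^*$ lies in the column space of $B$. Hence $w^\top Hw=V+(w-w^*)^\top H(w-w^*)$ whenever $B^\top w=\delta$.

Let $r_i=(y_i-x_i^\top\hat\beta)/\hat\sigma_i$, let $\hat\xi(t)$ be a sample $t$-quantile of these residuals, and let

$$\hat f(c)=\frac1{nb_n}\sum_{i=1}^n\mathcal K\Big(\frac{c-r_i}{b_n}\Big).$$

The plug-in weights $\hat w$ are given by (2), with $\hat\xi(t)$ and $\hat f(\hat\xi(t))$ in place of $\xi(t)$ and $f_t$. They satisfy

$$\sum_k\hat w_k=1,\qquad \sum_k\hat w_k\hat\xi(\tau_k)=\hat\xi(\tau). \tag{3}$$

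The CQR estimator is $\hat\beta^{CQR}_\tau=\sum_k\hat w_k\hat\beta_{\tau_k}$. Theorem 3 of Kim and Jung asserts that $\|\hat w-w^*\|=o_p(1)$ and that

$$\sqrt n(\hat\beta^{CQR}_\tau-\beta_\tau)\xrightarrow{d}N(0,VQ_2^{-1}). \tag{4}$$

Replacing $(\hat\gamma,b_n)$ by $(\hat\gamma/\kappa,\kappa b_n)$ multiplies $\hat\xi$ by $\kappa$ and the estimate of $H$ by $\kappa^2$. It changes neither $\hat w$ nor $\hat\beta_t$, so we take $\kappa=1$ in the proofs. With $g=\hat\gamma-\gamma$, (A3) and (A5) then give

$$a_i:=\frac{\sigma_i}{\hat\sigma_i}=\frac1{1+z_i^\top g}=1+o_p(1)\quad\text{uniformly in }i. \tag{5}$$

By resetting $\hat\gamma$ to $\gamma$ on an event of vanishing probability, we may assume that every $\hat\sigma_i$ is positive.

### 3.2 Residual quantiles as minimizers on a line

The main observation is the identity

$$M_t(\hat\beta+c\hat\gamma)=\sum_i\rho_t(r_i-c).$$

It shows that $\tilde\beta_t=\hat\beta+\hat\xi(t)\hat\gamma$ minimizes the same function as $\hat\beta_t$, restricted to the line $\hat\beta+\mathbb R\hat\gamma$. Thus $\tilde\beta_t$ is a weighted form of the restricted regression quantile of He (1997), and one expansion of $M_t$ describes both estimators.

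Since $\gamma^\top z_i=1$ for all $i$, we have $\gamma^\top Q_2\gamma=1$. Therefore

$$P=\gamma\gamma^\top Q_2$$

satisfies $P\gamma=\gamma$ and $P^2=P$.

**Lemma 2.** *Under (A2), (A3) and (A5), at every regular level $t$,*

$$\sqrt n(\hat\beta_t-\beta_t)=U_t+o_p(1),\qquad \sqrt n\,P(\tilde\beta_t-\beta_t)=PU_t+o_p(1).$$

The first expansion is due to Koenker and Zhao (1994). The second is a location-scale counterpart, at a fixed level, of Theorem 2 of Jurečková et al (2017). We prove them together.

*Proof.* Fix $u\in\mathbb R^p$, and put $e_i=\epsilon_i-\xi(t)$, $d_i=z_i^\top u/\sqrt n$ and $m_n=\max_i|d_i|\to0$. Integrating the derivative of $\rho_t$, as in Knight (1998), gives

$$A_n(u):=M_t(\beta_t+u/\sqrt n)-M_t(\beta_t)=\sum_ia_i(R_i-d_i\psi_{ti}),$$

where $R_i=\int_0^{d_i}\{\mathbb I(e_i\le s)-\mathbb I(e_i\le0)\}\,ds$ lies in $[0,m_n]$.

By regularity, $\mathbb ER_i=\{f_t/2+o(1)\}d_i^2$ uniformly in $i$. So the mean of $\sum_iR_i$ tends to $\frac12f_tu^\top Q_2u$, and its variance is at most $m_n\sum_i\mathbb ER_i\to0$. Because $R_i\ge0$, (5) shows that $\sum_ia_iR_i$ has the same limit in probability.

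For the linear term, use $a_i-1=-z_i^\top g+a_i(z_i^\top g)^2$ to obtain

$$\Big|\sum_i(a_i-1)d_i\psi_{ti}\Big|\le\|g\|\,\Big\|\sum_iz_id_i\psi_{ti}\Big\|+m_n\Big(\max_ia_i\Big)\|g\|^2\sum_i\|z_i\|^2.$$

Here $\|g\|=O_p(n^{-1/2})$, $\sum_i\|z_i\|^2=O(n)$ and $\mathbb E\|\sum_iz_id_i\psi_{ti}\|^2\le m_n^2\sum_i\|z_i\|^2=o(n)$. Both terms are therefore $o_p(1)$, and

$$A_n(u)=f_t\{\tfrac12u^\top Q_2u-u^\top Q_2U_t\}+o_p(1). \tag{6}$$

Lemma 1 gives the first expansion and makes (6) uniform on compact sets.

Now put $\Delta=\sqrt n\{\hat\beta+\xi(t)\hat\gamma-\beta_t\}=O_p(1)$. Then $\hat s=\sqrt n\{\hat\xi(t)-\xi(t)\}$ minimizes the convex function $s\mapsto A_n(\Delta+s\hat\gamma)-A_n(\Delta)$. By the uniform version of (6), for each fixed $s$ this function equals

$$f_t\{\tfrac12s^2-s\,\gamma^\top Q_2(U_t-\Delta)\}+o_p(1).$$

Lemma 1 gives $\hat s=\gamma^\top Q_2(U_t-\Delta)+o_p(1)$, so

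$$\sqrt n(\tilde\beta_t-\beta_t)=\Delta+\hat s\hat\gamma=\Delta+P(U_t-\Delta)+o_p(1).$$

Multiplying by $P$ gives the second expansion. $\square$

### 3.3 Effect of estimating the weights

**Theorem 3.** *Under (A1)–(A6), the following hold.*

*(i) The weights $\hat w$ are well defined with probability tending to one, and $\|\hat w-w^*\|=o_p(1)$.*

*(ii) If $\tau$ is regular, in particular if it belongs to the grid, then*

$$\sqrt n(\hat\beta_\tau^{CQR}-\beta_\tau)\xrightarrow{d}N(0,\Sigma),\qquad \Sigma=VQ_2^{-1}+\{h(\tau,\tau)-V\}\,\gamma\gamma^\top.$$

*Proof.* (i) Let $\hat F$ be the empirical distribution function of the residuals. We have

$$r_i\le c\iff\epsilon_i\le c+z_i^\top(\hat\beta-\beta+cg).$$

For any fixed $C$, (A3), (A5) and Kolmogorov's bound therefore give a random $\eta_n=O_p(n^{-1/4})$ such that

$$F(c-\eta_n)-\eta_n\le\hat F(c)\le F(c+\eta_n)+\eta_n\qquad\text{for all }|c|\le C. \tag{7}$$

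Thus $\hat F(c)\xrightarrow{p}F(c)$ for each $c$. The quantiles of $F$ are unique, so $\hat\xi(t)\xrightarrow{p}\xi(t)$ for every $t\in(0,1)$.

Let $t$ be a grid level. By (A6), $\eta_n=o_p(b_n)$, so (7) and regularity yield

$$\frac{\hat F(\xi(t)+b_ns)-t}{b_n}=f_ts+o_p(1)\qquad\text{uniformly for bounded }s. \tag{8}$$

Taking $s=\pm\varepsilon$, for arbitrary $\varepsilon>0$, shows that $\hat\xi(t)=\xi(t)+o_p(b_n)$. We now integrate by parts, a device of Nadaraya (1965) and Schuster (1969). Since $\mathcal K'$ is bounded with bounded support and $\int\mathcal K'=0$, (8) gives

$$\hat f(\hat\xi(t))=\int\mathcal K'(s)\,\frac{\hat F(\hat\xi(t)-b_ns)-t}{b_n}\,ds\xrightarrow{p}-f_t\int s\,\mathcal K'(s)\,ds=f_t.$$

Formula (2) is defined and continuous in a neighborhood of $(H,B,\delta)$, which proves (i).

(ii) We treat the components under $I-P$ and $P$ separately. The vector $(I-P)\beta_t$ does not depend on $t$, and the weights sum to one. By Lemma 2 and (i),

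$$\begin{aligned}\sqrt n(I-P)(\hat\beta^{CQR}_\tau-\beta_\tau)&=(I-P)\sum_k\hat w_k\sqrt n(\hat\beta_{\tau_k}-\beta_{\tau_k})\\&=(I-P)\sum_kw_k^*U_{\tau_k}+o_p(1).\end{aligned} \tag{9}$$

The constraints (3) give $\sum_k\hat w_k\tilde\beta_{\tau_k}=\tilde\beta_\tau$ exactly. Again by Lemma 2 and (i),

$$\begin{aligned}\sqrt nP(\hat\beta^{CQR}_\tau-\beta_\tau)&=\sqrt nP(\tilde\beta_\tau-\beta_\tau)+\sum_k\hat w_k\sqrt nP(\hat\beta_{\tau_k}-\tilde\beta_{\tau_k})\\&=PU_\tau+o_p(1).\end{aligned} \tag{10}$$

By (1), these two components have a joint centered normal limit. Since $PQ_2^{-1}=Q_2^{-1}P^\top=PQ_2^{-1}P^\top=\gamma\gamma^\top$, their limiting cross-covariance is zero, and their limiting covariances are $V(Q_2^{-1}-\gamma\gamma^\top)$ and $h(\tau,\tau)\gamma\gamma^\top$. These add up to $\Sigma$. $\square$

The next result records how much of the original assertion survives.

**Corollary 4.** *Under (A1)–(A6), the following hold.*

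*(i) For regular $\tau$, assertion (4) is true if and only if $V=h(\tau,\tau)$. For $\tau$ in the grid, this means that $w^*$ puts all its weight on $\tau$.*

*(ii) If $c^\top\gamma=0$, then $\sqrt n\,c^\top(\hat\beta_\tau^{CQR}-\beta_\tau)\xrightarrow{d}N(0,Vc^\top Q_2^{-1}c)$.*

*(iii) Assertion (4) is true if only $H$ is estimated in (2), with $B$ and $\delta$ kept at their true values.*

*(iv) For $\tau$ in the grid, $h(\tau,\tau)Q_2^{-1}-\Sigma$ is positive semidefinite. Thus CQR is asymptotically at least as efficient as $\hat\beta_\tau$.*

*Proof.* The first claim in (i) follows from $\gamma\ne0$. If $\tau$ is in the grid, the unit vector at $\tau$ satisfies $B^\top w=\delta$ and has $w^\top Hw=h(\tau,\tau)$. Hence $V\le h(\tau,\tau)$, with equality exactly when that vector is $w^*$.

Part (ii) follows from $c^\top(I-P)=c^\top$ and (9), which involves only grid levels.

In (iii), the weights $\check w$ are consistent by the proof of Theorem 3(i), and $\sum_k\check w_k\beta_{\tau_k}=\beta_\tau$ exactly. The scaled error is then $\sum_kw_k^*U_{\tau_k}+o_p(1)$, and (1) applies.

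In (iv), the difference equals $\{h(\tau,\tau)-V\}(I-P)Q_2^{-1}(I-P)^\top$. $\square$

## 4 A counterexample

The failure of (4) can be checked without Lemma 2. Take $p=1$, $x_i=1$, $\beta=0$ and $\gamma=1$, with standard logistic errors. Use the grid $(1/4,1/2,3/4)$, the target $\tau=1/2$, and any kernel and bandwidth satisfying (A6).

The least squares preliminary estimators suggested by Kim and Jung are $\hat\beta=\bar y$ and $\hat\gamma=n^{-1}\sum_i|y_i-\bar y|$. The latter differs from $n^{-1}\sum_i|\epsilon_i|$ by at most $|\bar y|$, so (A5) holds with $\kappa=\mathbb E|\epsilon_1|$. Assumptions (A1)–(A4) are immediate, and the errors have mean zero.

Here $f_t=t(1-t)$ and $v=(-\log3,0,\log3)^\top$, so

$$H=\begin{pmatrix}16/3&8/3&16/9\\8/3&4&8/3\\16/9&8/3&16/3\end{pmatrix}.$$

The vector $w=(3/10,2/5,3/10)^\top$ satisfies $B^\top w=\delta$ and $Hw=(16/5)\mathbf 1$. It is therefore $w^*$, and (4) asserts the limit $N(0,16/5)$.

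For odd $n$, each $\hat\beta_{\tau_k}$ is the unique sample $\tau_k$-quantile of the $y_i$, so $\hat\beta_{\tau_k}=\hat\beta+\hat\gamma\hat\xi(\tau_k)$. Whenever the weights are defined, (3) gives

$$\hat\beta^{CQR}_{1/2}=\hat\beta+\hat\gamma\,\hat\xi(1/2)=\operatorname{median}(y_1,\dots,y_n).$$

The sample median has asymptotic variance $1/(4f_{1/2}^2)=4$. This contradicts (4) and agrees with Theorem 3. By Corollary 4(i), with these errors and levels, (4) also fails for every heteroscedastic design satisfying the assumptions.

The gap in the original proof is at its equation (16), where

$$\sqrt n\sum_k(\hat w_k-w_k^*)(\hat\beta_{\tau_k}-\beta_\tau)$$

is declared to be $o_p(1)$. The estimator $\hat\beta_{\tau_k}$ converges to $\beta_{\tau_k}$, which differs from $\beta_\tau$ unless $\tau_k=\tau$. The expression actually equals $\sqrt n\{\hat w^\top v-\xi(\tau)\}\gamma+o_p(1)$, and consistency of $\hat w$ does not make this term negligible.

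## 5 Conclusion

The asymptotic theory of CQR with estimated weights reduces to two statements. Inequality (7) gives consistency of the weights, and expansion (6), minimized over the whole space and over a line, gives the limit distribution.

The estimator behaves like the optimally weighted combination in the component under $I-P$, and like the single regression quantile in the component under $P$. When the target belongs to the grid, the efficiency gain claimed by Kim and Jung therefore holds in $p-1$ directions and is absent in the remaining one. Standard errors for the plug-in estimator should be based on $\Sigma$.

## References

He X (1997) Quantile curves without crossing. The American Statistician 51(2):186–192

Hjort NL, Pollard D (1993) Asymptotics for minimisers of convex processes. Research report, University of Oslo and Yale University. arXiv:1107.3806

Jurečková J, Picek J (2005) Two-step regression quantiles. Sankhyā 67:227–252

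Jurečková J, Picek J (2014) Averaged regression quantiles. In: Lahiri S, et al (eds) Contemporary Developments in Statistical Theory. Springer Proceedings in Mathematics and Statistics 68, pp 203–216

Jurečková J, Schindler M, Picek J (2017) Empirical regression quantile process with possible application to risk analysis. arXiv:1710.06638

Kim S, Jung Y (n.d.) Enhancing quantile estimation via quantile combination under heteroscedasticity. Manuscript, Department of Statistics, Korea University

Knight K (1998) Limiting distributions for $L_1$ regression estimators under general conditions. The Annals of Statistics 26(2):755–770

Koenker R, Zhao Q (1994) L-estimation for linear heteroscedastic models. Journal of Nonparametric Statistics 3(3-4):223–235

Nadaraya EA (1965) On non-parametric estimates of density functions and regression curves. Theory of Probability and Its Applications 10(1):186–190

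Pollard D (1991) Asymptotics for least absolute deviation regression estimators. Econometric Theory 7(2):186–199

Portnoy S, Koenker R (1989) Adaptive L-estimation for linear models. The Annals of Statistics 17(1):362–381

Schuster EF (1969) Estimation of a probability density function and its derivatives. The Annals of Mathematical Statistics 40(4):1187–1195

Xu Z, Zhao Z (2022) Efficient estimation for models with nonlinear heteroscedasticity. Journal of Business & Economic Statistics 40(4):1498–1508

Zhao Z, Xiao Z (2014) Efficient regressions via optimally combining quantile information. Econometric Theory 30(6):1272–1314
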